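# A SHORT PROOF OF THE CHANGE POINT RATE IN A LARGE FACTOR MODEL WITH STRUCTURAL INSTABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Baltagi, Kao and Wang on dating a break in the loadings of a large factor model. The theorem states that the least squares change point estimator, computed from the second moments of the principal components, has a stochastically bounded error. The proof rests on an exact two-term identity for the least squares criterion and on one lemma about principal components. It needs no preliminary consistency result, no limit for the rotation matrix and no imported asymptotic theory for estimated factors. The estimator is unchanged, the candidate dates are not trimmed, and some of the original assumptions are dropped, including distinct eigenvalues. The limit distribution and the robustness of the rate to using too few factors follow as by-products.

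**Keywords:** large factor model, change point, least squares, principal components, rate of convergence

**JEL Classification:** C13; C33; C38.

## 1 INTRODUCTION

When the loadings of a large factor model break, the date of the break must be located before the two regimes can be estimated. A model with a loading break can be rewritten with constant loadings and "pseudo factors" whose second moment matrix breaks at the same date; see Han and Inoue (2015) and Chen, Dolado and Gonzalo (2014). Baltagi, Kao and Wang (2015, 2017), henceforth BKW, exploit this by fitting a shift in mean to the outer products of the full-sample principal components. Their main result, Theorem 1, is that the fitted date $\tilde k$ and the true date $k_0$ satisfy $\tilde k-k_0=O_p(1)$. Their results on the number of factors and on the factor spaces are built on it. Throughout, BKW's numbering refers to the version of February 2015.

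BKW's proof is in the tradition of Bai (1994, 1997). The criterion is expanded into seven terms. These are bounded once to obtain consistency of $\tilde k/T$, and a second time to obtain the rate. The bounds rest on seven lemmas, one of which treats sixteen terms. The lemmas in turn use the consistency theorem of Bai and Ng (2002), the limit of the rotation matrix from Bai (2003) and a maximal inequality of Fazekas and Klesov (2001).

Later work has mostly extended the model or changed the estimator. Baltagi, Kao and Wang (2021) allow several breaks. Duan, Bai and Han (2023) study a trimmed quasi-likelihood estimator, and Barigozzi, Cho and Trapani (2025) study moving sums; both papers assume distinct eigenvalues. Gurdogan and Menz (2026) prove pathwise consistency of the break fraction for a regularized quasi-likelihood. Bai and Ng (2020) simplify the theory of principal components for stable models, but their bounds concern full-sample averages or fixed dates, whereas an $O_p(1)$ rate calls for uniformity over windows of all lengths. To my knowledge, no short proof of BKW's theorem has appeared.

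The proof given here has two parts. First, a candidate date and the true date cut the sample into three blocks. The difference between the two sums of squares is exactly a weighted squared distance between regimes minus a weighted squared distance within one regime. One inequality then covers all candidate dates, whether near the break, far from it or at the edge of the sample. Second, the criterion is invariant under orthogonal transformations of the estimated factors. It is therefore enough to show that the rotation matrix is nearly orthogonal, and its limit is never needed.

Several ingredients are borrowed. The pooling formula for sums of squares is classical. It underlies Ward's (1963) clustering method and is used in change point analysis by, among others, Wang, Yu and Rinaldo (2020). The comparison of within-regime and between-regime distances, over blocks obtained by cutting a regime once, appears in Gurdogan and Menz (2026) for blocks of length proportional to $T$. The representation of the estimated factors with a single remainder, and the use of the Frobenius norm of $EE'$, are in Bai and Ng (2020). Near-orthogonality of the rotation for standardized factors is also known; see Fan, Liao and Mincheva (2013). The contribution is to combine these into a one-step proof under BKW's assumptions.

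Section 2 sets out the model and the elementary tools. Section 3 lists the assumptions and matches them with those of BKW. Section 4 states the results, and Section 5 concludes. The proof of the main theorem consists of the opening of the Appendix and its Sections A and D.

## 2 NOTATION AND PRELIMINARIES

The $N$-dimensional observations satisfy

$$x_t=\begin{cases}\Lambda_{01}f_t+e_t,&1\le t\le k_0,\\ \Lambda_{02}f_t+e_t,&k_0<t\le T,\end{cases}\tag{1}$$

where $k_0=[\tau_0T]$ and $\tau_0\in(0,1)$. The factors $f_t$ are unobserved and $r$-dimensional, and the loading matrices are nonrandom. The two matrices may share columns, which gives partial change. They may also have zero columns, which gives emerging or disappearing factors.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, $\sigma_j(\cdot)$ for the $j$-th largest singular value and $\mathbb E$ for expectation. Limits are taken as $N,T\to\infty$ jointly, and $M$ is a finite constant independent of $N$ and $T$.

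The *regimes* are $\{1,\dots,k_0\}$ and $\{k_0+1,\dots,T\}$. A *block* is a nonempty initial or final segment of a regime, so each regime is itself a block. The symbol $\max_J$ always ranges over blocks. For a set of dates $J$, put $\langle a_t\rangle_J=|J|^{-1}\sum_{t\in J}a_t$. The full-sample average of a real sequence is at most $\max_J\langle a_t\rangle_J$.

**Pooling.** For vectors or matrices $h_t$, let $SS(J)=\sum_{t\in J}\|h_t-\langle h_s\rangle_J\|^2$. For disjoint nonempty sets $J_1$ and $J_2$,

$$SS(J_1\cup J_2)=SS(J_1)+SS(J_2)+\frac{|J_1||J_2|}{|J_1|+|J_2|}\,\big\|\langle h_t\rangle_{J_1}-\langle h_t\rangle_{J_2}\big\|^2.\tag{2}$$

To check this, apply $\sum_{t\in J}\|h_t-c\|^2=SS(J)+|J|\,\|\langle h_t\rangle_J-c\|^2$ to both sets, with $c$ the pooled mean.

**Averages of nonnegative variables.** If $a_t\ge0$, then $k^{-1}\sum_{t\le k}a_t\le\sum_{t\le n}a_t/t$ for all $k\le n$. Applying this from both ends of both regimes gives, whatever the dependence,

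$$\mathbb E\max_J\langle a_t\rangle_J\le4(1+\log T)\max_t\mathbb Ea_t.\tag{3}$$

**Weyl's inequality.** For matrices of the same size, $|\sigma_j(Y+Z)-\sigma_j(Y)|\le\|Z\|_{op}$.

**The Hájek–Rényi condition.** Following BKW, we say that the inequality of Hájek and Rényi (1955) applies to $\epsilon_1,\dots,\epsilon_n$ if, for all nonincreasing positive $c_k$, all $m\le n$ and all $x>0$,

$$P\Big(\max_{m\le k\le n}c_k\Big\|\sum_{t\le k}\epsilon_t\Big\|>x\Big)\le\frac M{x^2}\Big(mc_m^2+\sum_{k=m+1}^nc_k^2\Big).\tag{4}$$

Only $c_k=1/k$ will be used. The right side is then at most $2M/(mx^2)$.

## 3 EQUIVALENT REPRESENTATION AND ASSUMPTIONS

Let $\Gamma$ consist of a maximal linearly independent set of columns of $[\Lambda_{01},\Lambda_{02}]$, and let $\bar r$ be their number. BKW write $\Gamma$ or $\Theta$ for this matrix and $r+q_1$ for $\bar r$. Then $\Lambda_{01}=\Gamma A$ and $\Lambda_{02}=\Gamma B$, where $[A,B]$ has rank $\bar r$. As in BKW, $\bar r$, $A$ and $B$ are fixed. Define the pseudo factors by $g_t=Af_t$ for $t\le k_0$ and $g_t=Bf_t$ for $t>k_0$. Stacking $x_t'$, $g_t'$ and $e_t'$ as rows gives

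$$x_t=\Gamma g_t+e_t,\qquad X=G\Gamma'+E.\tag{5}$$

Put $\gamma_{st}=\mathbb E(e_s'e_t)/N$ and $\zeta_{st}=N^{-1/2}(e_s'e_t-\mathbb Ee_s'e_t)$.

**Assumption 1** *$\mathbb Ef_tf_t'=\Sigma_F$ is positive definite, and the matrices $\Sigma_1=A\Sigma_FA'$ and $\Sigma_2=B\Sigma_FB'$ differ.*

**Assumption 2** *The rows of $\Gamma$ are uniformly bounded, and $\Gamma'\Gamma/N$ converges to a positive definite $\Sigma_\Gamma$.*

**Assumption 3** *For every $t$, $\sum_s|\gamma_{st}|\le M$, $\max_s\mathbb E\zeta_{st}^2\le M$ and $N^{-1}\sum_{i,j}|\mathbb Ee_{it}e_{jt}|\le M$.*

**Assumption 4** *Inequality (4) applies to $f_tf_t'-\Sigma_F$ on each regime, read forwards and read backwards.*

**Assumption 5** *At least one of the following holds:*

*(a) $(\log T)/N\to0$;*

*(b) $\mathbb E\max_J\langle\|\Gamma'e_t\|^2/N\rangle_J\le M$, and $\mathbb E\max_J\langle\zeta_{st}^2\rangle_J\le M$ for every $s$, the averages being over $t$.*

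After enlarging $M$, each of these follows from the hypotheses of BKW's Theorem 1:

| Assumption here | 1 | 2 | 3 | 4 | 5(a) | 5(b) |
|---|---|---|---|---|---|---|
| Implied by BKW's Assumption | 1 | 2 | 5(1), 3(5), 3(3) | 8 | 9 | 10 |

BKW's Assumption 4, which limits the dependence between factors and errors, is not needed. Nor is their Assumption 7, on distinct eigenvalues. Their Assumption 6 enters only in Remark 1, on choosing the number of factors. Under 5(b) the relative size of $N$ and $T$ is unrestricted.

The matrix $\Sigma_G=\tau_0\Sigma_1+(1-\tau_0)\Sigma_2$ is positive definite, because $v'\Sigma_Gv=0$ forces $v'[A,B]=0$. Replacing $(\Gamma,A,B)$ by $(\Gamma\Sigma_G^{1/2},\Sigma_G^{-1/2}A,\Sigma_G^{-1/2}B)$ leaves the data unchanged and preserves Assumptions 1–5, up to the value of $M$. From now on we therefore take

$$\Sigma_G=I,\qquad\text{and we set}\qquad\Delta=\|\Sigma_2-\Sigma_1\|>0.$$

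## 4 ESTIMATING THE CHANGE POINT

Let $v_1\ge v_2\ge\cdots$ be the eigenvalues of $XX'/(NT)$. As in BKW, the number of pseudo factors is estimated by some $\tilde r$ with $P(\tilde r=\bar r)\to1$; see Remark 1. Let $\tilde G=(\tilde g_1,\dots,\tilde g_T)'$ be $\sqrt T$ times a matrix of orthonormal eigenvectors for $v_1,\dots,v_{\tilde r}$. With $h_t=\tilde g_t\tilde g_t'$, BKW's estimator is

$$\tilde k\in\arg\min_{1\le k<T}\tilde S(k),\qquad\tilde S(k)=SS(\{1,\dots,k\})+SS(\{k+1,\dots,T\}).\tag{6}$$

Ties may be broken in any way.

**Theorem 1** *Under Assumptions 1–5, $\tilde k-k_0=O_p(1)$. More precisely, there is a constant $c$ such that for every $m\ge1$,*

$$\limsup_{N,T\to\infty}P(|\tilde k-k_0|\ge m)\le c/m.$$

By the table above, this contains BKW's Theorem 1. Their Proposition 2, that $\tilde k/T\xrightarrow{p}\tau_0$, now follows from the theorem instead of preceding it.

The idea is that a date $k$ can fit as well as $k_0$ only if the average of $g_tg_t'$ between the two dates is a fixed distance away from its expectation. By Assumption 4, the probability that this happens for some $k$ with $|k-k_0|\ge m$ is $O(1/m)$.

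**Remark 1** *Under BKW's hypotheses, consistency of $\tilde r$ is also elementary. Their Assumption 6 says that $\|E\|_{op}^2/(NT)=O_p(1/\min\{N,T\})$. By Weyl's inequality, $v_{\bar r+1}$ obeys the same bound. Step 2 of Appendix D shows that $1/v_{\bar r}=O_p(1)$. Take a penalty $\pi_{NT}\to0$ with $\min\{N,T\}\pi_{NT}\to\infty$. Then $v_{\bar r+1}<\pi_{NT}<v_{\bar r}$ with probability tending to one. On this event the Bai and Ng (2002) criterion $\sum_{i>j}v_i+j\pi_{NT}$, whose increments are $\pi_{NT}-v_j$, has the unique minimizer $j=\bar r$.*

The identity behind Theorem 1 also gives the limit distribution. Let $y_t=\operatorname{tr}[(\Sigma_2-\Sigma_1)(g_tg_t'-\mathbb Eg_tg_t')]$ and

$$W_T(l)=\begin{cases}|l|\Delta^2-2\sum_{t=k_0+l+1}^{k_0}y_t,&l\le0,\\[2pt] l\Delta^2+2\sum_{t=k_0+1}^{k_0+l}y_t,&l>0.\end{cases}\tag{7}$$

**Theorem 2** *Under Assumptions 1–5, $\tilde S(k_0+l)-\tilde S(k_0)=W_T(l)+o_p(1)$ for every fixed integer $l$. Suppose also that the finite-dimensional distributions of $W_T$ converge to those of a process $W$ that almost surely has a unique minimizer on $\mathbb Z$. Then $\tilde k-k_0\xrightarrow{d}\arg\min_lW(l)$.*

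This is the counterpart of BKW's Theorem 2, with the convergence and uniqueness requirements made explicit. Convergence is automatic when $f_t$ is a strictly stationary sequence. Equation (13) of the 2015 version has the opposite sign on the sum for $l>0$ and shifts the sum for $l<0$ by one period. The calculation in Appendix B gives (7).

The rate also survives the use of too few factors, as in BKW's Corollary 1.

**Corollary 1** *Let Assumptions 1–5 hold and fix $1\le n<\bar r$. Suppose the $n$-th largest eigenvalue of $\Sigma_\Gamma$ exceeds the next one, and let $\Pi$ be the orthogonal projection onto the $n$ leading eigenvectors. If $\Pi(\Sigma_2-\Sigma_1)\Pi\ne0$, then the estimator (6) with $\tilde r=n$ satisfies $\tilde k-k_0=O_p(1)$.*

## 5 CONCLUSIONS

The bounded error of BKW's estimator follows from the pooling formula, once the block second moments of the principal components are known to match those of the pseudo factors up to an orthogonal transformation. That approximation follows from the eigenvector equation and an elementary bound on averages. BKW's Theorems 3 and 4, on the numbers of factors and the factor spaces in the two regimes, are not reproved here. They use the change point estimator only through $\tilde k-k_0=O_p(1)$, so the present proof can serve as their starting point.

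## APPENDIX

Since $P(\tilde r=\bar r)\to1$, it suffices to prove Theorems 1 and 2 for the estimator computed with $\bar r$ factors. Thus $\tilde G$ has $\bar r$ columns throughout.

For a block $J$ in regime $j$, let $Q_J=\langle g_tg_t'\rangle_J$ and $D_J=\|Q_J-\Sigma_j\|$. Then $D_J\le\max\{\|A\|,\|B\|\}^2\,\|\langle f_tf_t'-\Sigma_F\rangle_J\|$. Applying (4) with $c_k=1/k$ to the four sequences in Assumption 4 gives a constant $K$ such that

$$P\Big(\max_{J:\,|J|\ge m}D_J>x\Big)\le\frac K{mx^2}\qquad(m\ge1,\ x>0).\tag{8}$$

Taking $m=1$ shows that $\max_JD_J$ and $\max_J\|Q_J\|$ are $O_p(1)$. Applying (8) to the two regimes shows that $G'G/T\xrightarrow{p}\Sigma_G=I$. Splitting the blocks at length $\sqrt T$ gives

$$\omega:=\max_J\sqrt{|J|/T}\,D_J\le T^{-1/4}\max_JD_J+\max_{J:\,|J|\ge\sqrt T}D_J=o_p(1).\tag{9}$$

The following lemma is proved in Section D.

**Lemma 1** *Under Assumptions 1–5, there is a random orthogonal matrix $U$ such that $\tilde Q_J=\langle U'\tilde g_t\tilde g_t'U\rangle_J$ satisfies $\eta:=\max_J\|\tilde Q_J-Q_J\|=o_p(1)$.*

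### A PROOF OF THEOREM 1

**Proof.** The Frobenius norm is orthogonally invariant, so $\tilde S$ may be computed from $h_t=U'\tilde g_t\tilde g_t'U$.

A date $k\ne k_0$, together with $k_0$, cuts the sample into three blocks. Let $C$ be the middle one, so that $|C|=|k-k_0|$. Let $L$ be the rest of the regime containing $C$, and let $R$ be the other regime. On either side of $k_0$,

$$\tilde S(k)=SS(L)+SS(C\cup R),\qquad\tilde S(k_0)=SS(L\cup C)+SS(R).$$

By (2),

$$\frac{\tilde S(k)-\tilde S(k_0)}{|C|}=\frac{|R|}{|C|+|R|}\|\tilde Q_C-\tilde Q_R\|^2-\frac{|L|}{|C|+|L|}\|\tilde Q_C-\tilde Q_L\|^2.\tag{10}$$

Let $\rho=\frac12\min\{\tau_0,1-\tau_0\}$. For large $T$ both regimes have length at least $\rho T$. The first weight in (10) is then at least $\rho$, and the second is at most $|L|/(\rho T)$. Hence $\tilde S(k)\le\tilde S(k_0)$ implies

$$\rho\,\|\tilde Q_C-\tilde Q_R\|\le\sqrt{|L|/T}\;\|\tilde Q_C-\tilde Q_L\|.$$

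The blocks $C$ and $R$ lie in different regimes, while $C$ and $L$ lie in the same one. The triangle inequality therefore gives

$$\rho\,(\Delta-D_C-D_R-2\eta)\le\sqrt{|L|/T}\;(D_C+D_L+2\eta).$$

Since $\rho\le\sqrt{|R|/T}\le1$, the definition of $\omega$ yields

$$\rho\Delta\le2D_C+2\omega+4\eta.$$

The event $\{2\omega+4\eta<\rho\Delta/3\}$ does not depend on $k$, and its probability tends to one by (9) and Lemma 1. On this event, every $k\ne k_0$ with $\tilde S(k)\le\tilde S(k_0)$ has $D_C>\rho\Delta/3$. Taking $k=\tilde k$ and using (8),

$$P(|\tilde k-k_0|\ge m)\le P\Big(\max_{J:\,|J|\ge m}D_J>\frac{\rho\Delta}3\Big)+o(1)\le\frac{9K}{\rho^2\Delta^2m}+o(1).\qquad\blacksquare$$

### B PROOF OF THEOREM 2

**Proof.** Take $k=k_0+l$ in (10), with $l>0$ fixed. Both weights tend to one. By (8) and Lemma 1, $\tilde Q_R\xrightarrow{p}\Sigma_1$, $\tilde Q_L\xrightarrow{p}\Sigma_2$ and $\tilde Q_C=Q_C+o_p(1)=O_p(1)$. Hence

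$$\tilde S(k_0+l)-\tilde S(k_0)=l\big(\|Q_C-\Sigma_1\|^2-\|Q_C-\Sigma_2\|^2\big)+o_p(1)=W_T(l)+o_p(1).$$

For $l<0$, exchange $\Sigma_1$ and $\Sigma_2$ and replace the factor $l$ by $|l|$.

Now fix integers $j$ and $m$. If $\tilde k-k_0=j$, then $\tilde S(k_0+j)\le\tilde S(k_0+l)$ for all $|l|\le m$. This is a closed condition on finitely many of the differences above, so the portmanteau theorem gives

$$\limsup P(\tilde k-k_0=j)\le P\big(W(j)\le W(l)\text{ for all }|l|\le m\big).$$

As $m\to\infty$, the right side decreases to $P(\arg\min W=j)$. By Theorem 1 the laws of $\tilde k-k_0$ are tight. Every subsequential limit is thus a probability law on $\mathbb Z$ bounded pointwise by the law of $\arg\min W$, and so equals it. ■

### C PROOF OF COROLLARY 1

**Proof.** Keeping only the first $n$ components of $\tilde g_t$ replaces $\tilde Q_J$ in (10) by $\tilde\Pi\tilde Q_J\tilde\Pi$, where $\tilde\Pi=U'\operatorname{diag}(I_n,0)U$. Let $V=\operatorname{diag}(v_1,\dots,v_{\bar r})$. Steps 2 and 4 of Section D give $\|E\|_{op}=o_p(\sqrt{NT})$ and $\|\tilde GU-G\|=o_p(\sqrt T)$. Therefore

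$$U'VU=\frac{(\tilde GU)'XX'(\tilde GU)}{NT^2}=\frac{G'G}T\,\frac{\Gamma'\Gamma}N\,\frac{G'G}T+o_p(1)\xrightarrow{p}\Sigma_\Gamma.$$

The matrix $\tilde\Pi$ projects onto the $n$ leading eigenvectors of $U'VU$, so the eigenvalue gap gives $\tilde\Pi\xrightarrow{p}\Pi$. Hence $\max_J\|\tilde\Pi\tilde Q_J\tilde\Pi-\Pi Q_J\Pi\|=o_p(1)$. Section A now applies with $\Pi g_t$ in place of $g_t$. This substitution does not increase any $D_J$, and it replaces $\Delta$ by $\|\Pi(\Sigma_2-\Sigma_1)\Pi\|>0$. ■

### D PROOF OF LEMMA 1

**Proof.** *Step 1: the noise is small on every block.* Define

$$d_t=\frac{\|\Gamma'e_t\|^2}{N^2}+\frac{\|Ee_t\|^2}{N^2T},\qquad a_t=\frac{\|\Gamma'e_t\|^2}N+\frac2T\sum_{s=1}^T\zeta_{st}^2.$$

The $s$-th entry of the vector $Ee_t/N$ is $\gamma_{st}+\zeta_{st}/\sqrt N$, and $\sum_s\gamma_{st}^2\le M^2$. Hence $d_t\le2M^2/T+a_t/N$.

Assumptions 2 and 3 give $\max_t\mathbb Ea_t=O(1)$. Under Assumption 5(a), inequality (3) then gives $\mathbb E\max_J\langle a_t\rangle_J=O(\log T)=o(N)$. Under Assumption 5(b), this expectation is at most $3M$. In both cases Markov's inequality yields

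$$\max_J\langle d_t\rangle_J=o_p(1).\tag{11}$$

*Step 2: the retained eigenvalues stay away from zero.* By (11),

$$\frac{\|E\|_{op}^4}{(NT)^2}\le\frac{\|EE'\|^2}{(NT)^2}=\frac1T\sum_{t=1}^T\frac{\|Ee_t\|^2}{N^2T}\le\max_J\langle d_t\rangle_J=o_p(1).$$

Weyl's inequality, $G'G/T\xrightarrow{p}I$ and Assumption 2 now give

$$\sqrt{v_{\bar r}}\ge\frac{\sigma_{\bar r}(G)\,\sigma_{\bar r}(\Gamma)-\|E\|_{op}}{\sqrt{NT}}\xrightarrow{p}\sqrt{\lambda_{\min}(\Sigma_\Gamma)}>0.$$

So $V=\operatorname{diag}(v_1,\dots,v_{\bar r})$ is invertible with probability tending to one, and $1/v_{\bar r}=O_p(1)$. We work on this event and set $U=I$ outside it.

*Step 3: the estimated factors are nearly linear in the pseudo factors.* Take column $t$ of the eigenvector equation $V\tilde G'=\tilde G'XX'/(NT)$ and insert $x_t=\Gamma g_t+e_t$. This gives

$$\tilde g_t=Hg_t+u_t,\qquad H=\frac{V^{-1}\tilde G'X\Gamma}{NT},\qquad u_t=\frac{V^{-1}\tilde G'Xe_t}{NT}.$$

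Here $\|\tilde G\|_{op}=\sqrt T$ and $Xe_t=G\Gamma'e_t+Ee_t$. By the Cauchy–Schwarz inequality,

$$\|u_t\|^2\le\frac{\|Xe_t\|^2}{v_{\bar r}^2N^2T}\le\frac{1+\|G\|^2/T}{v_{\bar r}^2}\,d_t.$$

The factor multiplying $d_t$ is $O_p(1)$ and does not depend on $t$. Thus $\max_J\langle\|u_t\|^2\rangle_J=o_p(1)$ by (11).

*Step 4: the linear map is nearly orthogonal.* Step 3 gives $\|\tilde G-GH'\|^2/T=o_p(1)$. Since $\tilde G'\tilde G/T=I$, it follows that $H(G'G/T)H'\xrightarrow{p}I$. Since also $G'G/T\xrightarrow{p}I$, all singular values of $H$ tend to one in probability. Replacing them by one in a singular value decomposition of $H$ gives an orthogonal $U$ with $\|H-U\|=o_p(1)$.

Put $w_t=U'\tilde g_t-g_t=U'[(H-U)g_t+u_t]$. We have $\max_J\langle\|g_t\|^2\rangle_J=\max_J\operatorname{tr}Q_J=O_p(1)$, and therefore $\max_J\langle\|w_t\|^2\rangle_J=o_p(1)$. Finally, by the Cauchy–Schwarz inequality,

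$$\|\tilde Q_J-Q_J\|\le\langle\|w_t\|^2\rangle_J+2\,\langle\|w_t\|^2\rangle_J^{1/2}\,\langle\|g_t\|^2\rangle_J^{1/2},$$

and the maximum of the right side over all blocks is $o_p(1)$. ■
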